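# Bounding Class-Conditional Distribution Shift by Merging Sample Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Augmentation (DRA) is justified by a generalization bound: the balanced test risk is at most the training objective plus a class-wise error term. Its proof cites a concentration theorem for empirical Wasserstein distances, which contains the difficulty. In this paper, we give a short proof from first principles. Its core is an induction that merges two nearby sample points at a time. It uses no transport plan, duality theorem or quoted concentration inequality. The detailed form of the published bound is false as printed, since it assumes a polynomial moment where the cited theorem requires an exponential one. We prove that form under the corrected hypothesis, and the main-text form under a polynomial moment. Both hold uniformly over all models.

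## 1 Introduction

In long-tailed recognition, a rare class is observed through few instances, so its empirical distribution can be far from its true *Class-Conditional Distribution* (CCD). Li et al. (2024) propose DRA to train against this discrepancy. Their main theoretical result (Theorem 3, detailed as Theorem 14) bounds the balanced risk by the DRA objective plus an error of order $N^{-1/m}$, for a class with $N$ instances in high dimension $m$.

Their argument is brief because it invokes Fournier & Guillin (2015, Theorem 2). Proving that theorem takes a multiscale coupling, Poissonization, de-Poissonization and a separate treatment of unbounded support. We observe that the generalization bound needs much less. After a radial change of variables, it suffices to control randomly signed sums of a Lipschitz function, and this can be done by induction on the number of terms.

Our contributions are as follows:

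- We obtain the rate $N^{-1/m}$ from a one-paragraph induction. Its only geometric input is that two of any $k$ points in a ball are close.
- We deduce the DRA bound with a self-contained proof, for unbounded data and for linear and quadratic costs at once.
- We show that the printed hypotheses of Theorem 14 must be corrected. For the costs used by Li et al., we prove its conclusion for every dimension and exponential-moment order for which it is true.

## 2 Related Works

### 2.1 Distributionally robust optimization

Mohajerin Esfahani & Kuhn (2018) obtain finite-sample guarantees by using the Fournier–Guillin theorem to place the true distribution in a Wasserstein ball. Sinha et al. (2017) study the penalized objective. Li et al. (2024) combine these approaches, with one multiplier per class.

### 2.2 Convergence of empirical measures

The rate $N^{-1/m}$ goes back to Dudley (1969). The standard proofs use nested partitions (Dereich et al., 2013; Weed & Bach, 2019) or chaining over Lipschitz functions. Chewi et al. (2024) present both. Boedihardjo (2025) bounds the mean distance by a weighted sum of quantization errors, which has the same shape as the sum in our Lemma 6. Concentration on unbounded spaces is revisited by Lei (2020), Larsson et al. (2023) and Dedecker et al. (2026). These are the closest works, and Section 4.3 compares them with ours.

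### 2.3 Tools taken from earlier work

The Lipschitz envelope is due to McShane (1934). On the line, our radial map underlies Èbralidze's inequality (see Bobkov & Ledoux, 2019). Symmetrization is classical (Giné & Zinn, 1984), and the division into shells follows Dereich et al. (2013). The conditioning argument in Lemma 8 is the unbounded form of McDiarmid's method (Kontorovich, 2014; Lei, 2020). Removing one point of a close pair is a familiar way to bound Euclidean tours and trees (Steele, 1997), and combining light items recalls Huffman (1952). We have not seen these last two ideas combined as in Lemma 6.

## 3 The Generalization Bound of DRA

### 3.1 Problem setup

Class $j\in[L]$ has distribution $P_j$ on $\mathbb R^m$. We observe $N_j\ge1$ i.i.d. instances $X_{j,i}$ from it, with empirical distribution $\hat P_j$. We write $Pf=\int f\,dP$. The loss $l_{\theta,j}(x)=l_\theta(x,j)$ is real-valued and Borel.

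Moving an instance from $x$ to $z$ costs $c(z,x)\ge0$, with $c(x,x)=0$, and labels cannot be changed. Li et al. use $c(z,x)=\|z-x\|_p^r$ with $p\ge1$ and $r\in\{1,2\}$, by default $p=r=2$. For multipliers $\lambda_j>0$, the balanced risk and the DRA objective are

$$
R(\theta)=\frac1L\sum_jP_jl_{\theta,j},\qquad
F(\theta)=\frac1L\sum_j\frac1{N_j}\sum_{i=1}^{N_j}\sup_z\{l_{\theta,j}(z)-\lambda_jc(z,X_{j,i})\}.
$$

The bound in question says that, with probability at least $1-\eta$,

$$
R(\theta)\le F(\theta)+\frac1L\sum_j\lambda_jC(N_j;\eta).\tag{1}
$$

It also bounds the balanced error whenever the loss dominates the 0/1 loss.

Theorem 3 of Li et al. asserts (1), with $C$ decreasing in $N_j$, when a moment of suitable order exists. Their Theorem 14 specifies

$$
C(N;\eta)=\max\left\{\Big(\frac{\log(c_1/\eta)}{c_2N}\Big)^{1/m},\ \Big(\frac{\log(c_1/\eta)}{c_2N}\Big)^{1/\alpha}\right\},\tag{2}
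$$

where $c_1,c_2$ are determined by $\alpha>0$ and the moment $A=P_j[c(\cdot,x_0)^\alpha]$. We translate the reference point $x_0$ to the origin, separately for each class if needed.

### 3.2 Correcting the hypotheses

The case of the Fournier–Guillin theorem that yields a radius like (2) assumes an exponential moment with $\alpha>1$. It also treats low dimensions separately, and its constants depend on $m$. Restrictions of this kind are necessary.

**Proposition 1.** *Allow $c_1,c_2$ to depend on $A$, $\alpha$, $m$ and the cost. The bound (1) with radius (2) is false under the printed moment condition, for every $m$ and $\alpha$. If instead $A=P_j\exp(c(\cdot,0)^\alpha)$, it is still false in each of the following cases:*

- *(a) $\alpha<1$;*
- *(b) $m=1$ and $\alpha<2$;*
- *(c) the cost is only assumed continuous and strongly convex in $z$;*
- *(d) $m=2$, $\alpha\le2$, $r=1$, and (1) is required for all $\theta$ simultaneously.*

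The counterexamples are in Appendix A.6. The dependence on $m$ is discussed in Remark 2.

## 4 Merging Sample Points against CCD Shift

### 4.1 Formulating the corrected bound

**Theorem 2** (Simplified version of Theorem 9)**.** *Let $m\ge3$ and $c(z,x)=\|z-x\|^r$, for any norm and $r\in\{1,2\}$. In each case below, with probability at least $1-\eta$, (1) holds for all $\theta$ simultaneously.*

- *(a) If $P_j[c(\cdot,0)^\alpha]\le A$ for all $j$, with $\alpha>m/(m-1)$, take $C(N;\eta)=KN^{-1/m}/\eta$, where $K=K(A,\alpha,m)$.*
- *(b) If $P_j\exp(c(\cdot,0)^\alpha)\le A$ for all $j$, with $\alpha\ge1$, take (2) with $c_1=e$ and $c_2=K^{-\max\{m,\alpha\}}$, where $K=K(A,\alpha)$.*

Part (a) gives Theorem 3 of Li et al., and part (b) is their Theorem 14 with the corrected hypothesis. Theorem 9 also covers low dimensions, general convex costs and all polynomial moments of order above one.

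### 4.2 Proving the bound with a sequence of merges

**Replacing the cost by a distance.** The quadratic cost is at most four times the distance between $\|z\|z$ and $\|x\|x$. A Lipschitz function for this distance therefore fits between the loss and its robust version. The gap $R-F$ is then controlled by a supremum over Lipschitz functions $u$, whatever the model.

**Merging two points.** Consider $\sum_i\xi_iu(x_i)$, with independent centered coefficients of total variance $N$. When $k$ terms remain, more than half have variance at most $2N/k$. Two of those sit at distance $O(k^{-1/m})$. Moving one onto the other costs $O(\sqrt{N/k}\,k^{-1/m})$ in expectation and preserves the total variance. For $m\ge3$, these costs sum to $O(N^{1-1/m})$.

**Passing to high probability.** Replacing one instance changes the supremum by at most $1/N$ times the distance moved. This gives an exponential moment bound, and convexity combines the classes.

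Appendices A.1–A.4 contain the complete proof of Theorem 2.

### 4.3 Discussion with prior works

**Relation to Wasserstein concentration.** Larsson et al. (2023) start from the compact case of Fournier–Guillin and add bounds for self-normalized empirical processes. Dedecker et al. (2026) avoid Poissonization. They use nested partitions, a dyadic transport lemma, Rosenthal's inequality with optimal constants, and a further decomposition for unbounded support. The proof of Theorem 2 needs none of these results. Those works do give the faster rate $N^{-2/m}$ for the quadratic cost when $m>4$, which the DRA bound does not assert and we do not prove.

**Relation to Lei (2020).** Lei also bounds a mean and then the deviation from it. His mean bound uses hierarchical couplings and a choice of depth, both of which the merging induction removes. His deviation bound (Corollary 5.2) gives fluctuations that vanish with $N$ only for cost exponents below two, so it does not give (2) for the default cost of DRA. The radial map lets one argument handle both exponents.

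## 5 Conclusion

The generalization bound of DRA follows from a radial change of variables, an induction on sample points and an elementary moment estimate. A polynomial moment suffices for the rate in the class size. The published logarithmic dependence on the confidence level fails under that assumption and holds under an exponential moment.

## A Proofs and Further Analysis

### A.1 Reduction to Lipschitz functions

Fix a norm on $\mathbb R^m$.

**Assumption 3.** There is a nondecreasing $\phi:[0,\infty)\to[0,\infty)$ such that

$$c(z,x)\le2\|z-x\|\,\phi(\max\{\|z\|,\|x\|\}).$$

We put $H(x)=\|x\|\phi(\|x\|)$. For $c=\|z-x\|^r$ with $r\in\{1,2\}$, we take $\phi(s)=s^{r-1}$, so that $H=c(\cdot,0)$. Remark 1 treats general convex costs.

**Lemma 4.** *There is a Borel pseudometric $\rho$ with the following properties, for $\kappa=4$ and $\beta=1/m$:*

- *(i) $c\le\kappa\rho$;*
- *(ii) $\rho(x,0)\le H(x)$;*
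- *(iii) any list of $k\ge2$ points in $\{H\le T\}$ has two entries at $\rho$-distance at most $4Tk^{-\beta}$.*

*Proof.* Let $\Phi(x)=\phi(\|x\|)x$ and $\rho(z,x)=\|\Phi(z)-\Phi(x)\|$. Then (ii) is an equality. Suppose $\|z\|\le\|x\|$, and put $a=\phi(\|x\|)\ge b=\phi(\|z\|)$. We have

$$a\|x-z\|\le\|ax-bz\|+(a-b)\|z\|\le\rho(z,x)+a\|x\|-b\|z\|\le2\rho(z,x).$$

The other order is symmetric, so (i) follows.

For (iii), let $\delta\le2T$ be the least distance between two entries. The open balls of radius $\delta/2$ around their images under $\Phi$ are disjoint and lie in a ball of radius $2T$. Comparing volumes gives $k(\delta/2)^m\le(2T)^m$. □

From now on we use only (i)–(iii). Let $\mathcal U$ be the set of functions $u$ with $u(0)=0$ and $|u(z)-u(x)|\le\rho(z,x)$. Each satisfies $|u|\le H$. Assuming $P_jH<\infty$, define

$$D_j=\sup_{u\in\mathcal U}(P_ju-\hat P_ju)\ge0.$$

By (iii), $\rho$ is separable. Hence the functions in $\mathcal U$ are Borel, and so are the suprema over $\mathcal U$ below, being $\rho$-Lipschitz in the sample points.

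**Lemma 5.** *For every sample and every $\theta$, we have $R(\theta)\le F(\theta)+\frac\kappa L\sum_j\lambda_jD_j$.*

*Proof.* We may assume $F(\theta)<\infty$. Put $g_j(x)=\sup_z\{l_{\theta,j}(z)-\kappa\lambda_j\rho(z,x)\}$. By (i),

$$l_{\theta,j}(x)\le g_j(x)\le\sup_z\{l_{\theta,j}(z)-\lambda_jc(z,x)\}.$$

So $g_j$ is finite at the sample points. The triangle inequality gives $g_j(x)\le g_j(x')+\kappa\lambda_j\rho(x,x')$. Thus $g_j$ is finite everywhere, and $(g_j-g_j(0))/(\kappa\lambda_j)\in\mathcal U$. Therefore $P_jl_{\theta,j}\le P_jg_j\le\hat P_jg_j+\kappa\lambda_jD_j$. Average over $j$. □

### A.2 The merging lemma and proof

**Lemma 6** (Merging)**.** *Let $x_1,\dots,x_n\in\{H\le T\}$. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\sum_iE\xi_i^2=\sigma^2<\infty$. Then*

$$E\sup_{u\in\mathcal U}\sum_{i=1}^n\xi_iu(x_i)\le4T\sigma\sum_{k=1}^n(2/k)^{1/2+\beta}.$$

*Proof.* For $n=1$, the left side is at most $T\sigma$. Let $n\ge2$. More than $n/2$ indices satisfy $E\xi_i^2\le2\sigma^2/n$. By (iii), two of them, $a\ne b$, satisfy $\rho(x_a,x_b)\le4T(2/n)^\beta$. For every $u\in\mathcal U$,

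$$\xi_au(x_a)+\xi_bu(x_b)\le(\xi_a+\xi_b)u(x_b)+|\xi_a|\,\rho(x_a,x_b).$$

The last term has mean at most $4T\sigma(2/n)^{1/2+\beta}$. What remains of the sum has $n-1$ independent centered coefficients of total variance $\sigma^2$, so the induction hypothesis applies. □

For independent uniform signs $\varepsilon_i$ we have $\sigma=\sqrt n$, and hence

$$E\sup_{u\in\mathcal U}\sum_{i=1}^n\varepsilon_iu(x_i)\le BTn^{1-\gamma}.\tag{3}$$

Here $\gamma$ is any number with $0<\gamma\le\beta$ and $\gamma<1/2$, and $B=8/(1/2-\gamma)$. Indeed, (iii) still holds with $\gamma$ in place of $\beta$, and $\sum_{k\le n}k^{-1/2-\gamma}\le n^{1/2-\gamma}/(1/2-\gamma)$. If $\beta=1$, then (3) also holds with $\gamma=1/2$ and $B=48$, because $\sum_kk^{-3/2}\le3$.

### A.3 Mean and deviation for one class

We drop the class index in this subsection.

**Lemma 7.** *Suppose (3) holds, $PH^q\le A_q$ and $q(1-\gamma)>1$. Then $ED\le2BSN^{-\gamma}$, where*

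$$S=1+\sum_{h\ge1}2^h\min\{1,A_q2^{-q(h-1)}\}^{1-\gamma}<\infty.$$

*Proof.* Let $(X_i')$ be an independent copy of the sample. Swapping $X_i$ with $X_i'$ preserves the joint law. Together with Jensen's inequality, this gives

$$N\,ED\le E\sup_u\sum_i\varepsilon_i\big(u(X_i')-u(X_i)\big)\le2E\sup_u\sum_i\varepsilon_iu(X_i).$$

Let $n_0$ count the instances with $H\le1$, and let $n_h$ count those with $2^{h-1}<H\le2^h$. Conditionally on the sample, apply (3) to each group. By concavity,

$$N\,ED\le2B\sum_{h\ge0}2^hE[n_h^{1-\gamma}]\le2B\sum_{h\ge0}2^h(En_h)^{1-\gamma}.$$

Finally, $n_h\le N$, and Markov's inequality gives $En_h\le NA_q2^{-q(h-1)}$ for $h\ge1$. □

Define $\psi(v)=v^{1/2}$ for $0<v\le1$ and $\psi(v)=v^{1/\alpha}$ for $v>1$.

**Lemma 8.** *Suppose $Pe^{H^\alpha}\le A$ with $\alpha\ge1$. For $s>0$ and $b\ge\psi(s/N)$,*

$$E\exp\Big(\frac{s(D-ED)}{2b}\Big)\le e^{3As}.$$

*Proof.* Put $v=s/N$, $t=v/b$ and $G=ND/2$. For independent $X,X'\sim P$, put $V=(H(X)+H(X'))/2$. Convexity gives $Ee^{V^\alpha}\le A$.

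Replacing an instance $x$ by $x'$ changes $G$ by at most $(H(x)+H(x'))/2$. For fixed $X_1,\dots,X_{i-1}$, the same is true of $f(x)=E[G\mid X_1,\dots,X_{i-1},X_i=x]$. By Jensen's inequality and symmetry,

$$Ee^{t(f(X)-Pf)}\le Ee^{t(f(X)-f(X'))}=E\cosh\big(t(f(X)-f(X'))\big)\le E\cosh(tV).$$

Applying this for $i=N,\dots,1$ yields $Ee^{t(G-EG)}\le(E\cosh(tV))^N$. It remains to check that $E\cosh(tV)\le e^{3Av}$.

If $v\le1$, then $t^2\le v$. The power series gives $\cosh(tV)\le1+ve^V\le1+ve^{1+V^\alpha}$, which has mean at most $1+eAv$.

If $v>1$, then $tV\le v^{1-1/\alpha}V\le v+V^\alpha$, so $E\cosh(tV)\le Ae^v$. Since $A\ge1$, both bounds are at most $e^{3Av}$. □

### A.4 Theorem 9 and proof

**Theorem 9** (Generalization bound)**.** *Let Assumption 3 hold, and fix positive multipliers $\lambda_j$ and $\eta\in(0,1)$. In each case below, with probability at least $1-\eta$, (1) holds for all $\theta$ simultaneously.*

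*(a) Suppose $P_jH^\alpha\le A$ for all $j$, with $\alpha>1$. For any $0<\gamma\le1/m$ with $\gamma<\min\{1/2,1-1/\alpha\}$, take*

$$C(N;\eta)=KN^{-\gamma}/\eta,\qquad K=K(A,\alpha,\gamma).$$

*(b) Suppose $P_je^{H^\alpha}\le A$ for all $j$, with $\alpha\ge1$ and $\max\{m,\alpha\}>2$. Take*

$$C(N;\eta)=K\max\left\{\Big(\frac{\log(e/\eta)}N\Big)^{1/m},\Big(\frac{\log(e/\eta)}N\Big)^{1/\alpha}\right\},\qquad K=K(A,\alpha)\ge1.$$

*This is at most (2) with $c_1=e$ and $c_2=K^{-\max\{m,\alpha\}}$. The conclusion also holds when $\max\{m,\alpha\}=2$, provided that $m=1$ or that $c=\|z-x\|_p^2$ with $H=c(\cdot,0)$.*

*Proof.* For (a), apply Lemma 7 with $q=\alpha$, then Markov's inequality to $\sum_j\lambda_jD_j$, and then Lemma 5. This gives $K=2\kappa BS$.

For (b), take $\gamma=1/m$ if $m\ge3$, so that $B\le48$. Take $\gamma=1/\alpha$ if $m\le2<\alpha$. In the two boundary cases take $\gamma=1/2$. This is allowed because $\beta=1$ is available, by Lemma 4 when $m=1$ and by Appendix A.5 when $m=2$.

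Put $s=\log(e/\eta)\ge1$ and $b_j=\max\{(s/N_j)^{1/m},(s/N_j)^{1/\alpha}\}$. Then $b_j\ge N_j^{-\gamma}$ and $b_j\ge\psi(s/N_j)$. Since $P_jH^3\le6P_je^H\le6eA$, Lemma 7 with $q=3$ gives $ED_j\le K_0b_j$. Here $K_0$ depends only on $A$ and $\alpha$, because $S$ is at most its value at $\gamma=1/2$.

The variable

$$W=\frac{\sum_j\lambda_j(D_j-ED_j)}{\sum_j\lambda_jb_j}$$

is a convex combination of the variables $(D_j-ED_j)/b_j$. Lemma 8 and convexity give $Ee^{sW/2}\le e^{3As}$, so $\Pr(W>6A+2)\le e^{-s}\le\eta$. Outside this event,

$$\sum_j\lambda_jD_j\le(K_0+6A+2)\sum_j\lambda_jb_j.$$

Lemma 5 concludes the proof, with $K=\kappa(K_0+6A+2)$. □

*Remark 1 (Scope of the assumptions).* Every continuous cost that is convex in $z$ satisfies Assumption 3, with $\phi(s)=\frac12\max\{c(w,x):\|w\|,\|x\|\le3s+1\}$. To see this, let $z\ne x$ have norms at most $s$. Extend the segment from $x$ through $z$ to a point $w$ with $\|w-x\|=2s+1$. Convexity gives $c(z,x)\le\|z-x\|\,c(w,x)$. For such costs the moment is imposed on $H$. By Proposition 1(c), imposing it on $c(\cdot,0)$ would not suffice.

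A moment $P_je^{aH^\alpha}$ with any $a>0$ is also enough for (b), with $K$ depending on $a$. Multiplying $\rho$ and $H$ by $a^{1/\alpha}$ and dividing $\kappa$ by it preserves (i)–(iii).

*Remark 2 (Dependence on the dimension).* For a bound uniform in $\theta$, the constants in (2) must depend on $m$. Take $L=\lambda_1=1$, the squared Euclidean cost, and $P$ uniform on $2e_1,\dots,2e_m$, so that $A$ does not depend on $m$. Let $l_\theta(z)=\min_{i\le N}\|z-\theta_i\|_2^2$. When $\theta$ is the sample, $F=0$ and $R\ge8(1-N/m)$. With constants independent of $m$, (2) would be at most one for a fixed large $N$ and every $m$.

If Theorem 14 of Li et al. is read as concerning one fixed $\theta$, this dependence disappears. Each $g_j$ in Lemma 5 is then deterministic. If one is infinite, then $F=\infty$. Otherwise replace $\mathcal U$ in $D_j$ by the single function $(g_j-g_j(0))/(\kappa\lambda_j)$, so that $ED_j=0$. Lemma 8 and the argument for $W$ give the radius $K\psi(s/N)$ with $K=4(6A+2)$. For $c_2=K^{-\max\{2,\alpha\}}$ we have $K\psi(v)\le\psi(v/c_2)$. Under the exponential moment, this proves (2) for a fixed model whenever $\alpha\ge1$ and $\max\{m,\alpha\}\ge2$, with constants depending only on $A$ and $\alpha$.

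*Remark 3 (Multipliers).* The constants do not depend on $L$. To allow multipliers chosen after seeing the data, bound each $D_j$ separately at level $\eta/L$ and apply Lemma 5.

### A.5 The quadratic cost in the plane

This subsection is needed only for the boundary case $m=2$, $\alpha\le2$, $c=\|z-x\|_p^2$. We give a metric satisfying (i)–(iii) with $\beta=1$.

For each $d\in\{3^i:i\in\mathbb Z\}$, tile the plane by the squares $d(n+[-\frac12,\frac12)^2)$, $n\in\mathbb Z^2$. Let $\tau(z,x)$ be the infimum of the sides of the tiles containing both points. The tilings are nested, so $\tau$ is an ultrametric, and so is $\rho=\tau^2/81$. Since $\|z-x\|_p\le2\tau(z,x)$, (i) holds with $\kappa=324$.

For $T>0$, the set $\{H\le T\}$ lies in a tile centered at the origin with side at most $6\sqrt T$. This gives (ii). Given $k\ge2$ points in that tile, choose $i\ge0$ with $9^i<k\le9^{i+1}$. Two of the points share one of its $9^i$ equal subtiles. Their $\rho$-distance is at most $36T\cdot9^{-i}/81\le4T/k$, which proves (iii). □

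### A.6 Proof of Proposition 1

Take $L=\lambda_1=1$ and $P=(1-\pi)\delta_0+\pi\delta_a$. Put $M=c(0,a)$, and use the bounded continuous loss $l(z)=\min\{c(z,a),M\}$. Both $l(x)$ and $\sup_z\{l(z)-c(z,x)\}$ equal $M$ at $x=0$ and vanish at $x=a$. If $\hat\pi$ is the empirical frequency of $a$, then

$$R-F=M(\hat\pi-\pi).$$

Unless stated otherwise, the cost is $\|z-x\|^r$, so that $M=c(a,0)$.

**The printed condition.** Let $\pi=M^{-\alpha}$, so that $A=1$. Take $N=1$ and $\eta=\pi/2$. With probability $\pi>\eta$, the gap is $M(1-\pi)$. As $M\to\infty$, (2) grows only as a power of $\log M$.

**Case (a).** Let $M=N^{1/\alpha}$ and $\pi=1/(e^N-1)$, so that $A=2$. Take $\eta=\pi/2$. With probability at least $\pi$, the gap is at least $M(1/N-\pi)$. This tends to infinity with $N$, while (2) stays bounded.

**Case (b).** Let $M=1$, $\pi=1/2$ and $\eta=0.1$. By the central limit theorem, the gap exceeds $1/(2\sqrt N)$ with limiting probability greater than $0.15$. The radius (2) is $o(N^{-1/2})$.

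**Case (c).** Let $c(z,x)=e^{\|x\|_2}\|z-x\|_2^2$ and $\pi=1/(\exp(\|a\|_2^{2\alpha})-1)$, so that $A=2$. Take $N=1$ and $\eta=\pi/2$. With probability $\pi$, the gap is $(1-\pi)e^{\|a\|_2}\|a\|_2^2$. The radius (2) grows only polynomially in $\|a\|_2$.

**Case (d).** Now let $P$ be uniform on the unit square, and let $l_\theta$ range over all 1-Lipschitz functions. Then $F(\theta)=\hat Pl_\theta$. By the Kantorovich–Rubinstein formula, $\sup_\theta(R-F)$ is the Wasserstein distance $W_1(P,\hat P)$. By the theorem of Ajtai et al. (1984), as recalled in Fournier & Guillin (2015, Section 1.2), this distance is at least a positive constant times $\sqrt{\log N/N}$ with probability tending to one. For fixed $\eta$, (2) is $O(N^{-1/2})$. These two cited results are used only for this counterexample. □
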